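\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Walk}{\mathsf{Walk}}
\newcommand{\eps}{\varepsilon}

\title{On the Minimax Regret of Submodular Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
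\maketitle

\begin{abstract}
We study contextual bandits with monotone submodular mean rewards, time-varying matroid constraints of rank $k$ on $A$ items, and an online regression oracle with cumulative squared error $R$. Over $n$ rounds, Foster and Rakhlin obtained regret $\cO(k^{3/2}\sqrt{AnR})$ against $1/2$ of the optimum, and regret of order $n^{2/3}$ against $1-e^{-1}$. We give two efficient algorithms. For every fixed factor below $1-e^{-1}$, the first has regret $\cO(\sqrt{AnR})$ on arbitrary matroids. This bound is free of the rank and is optimal. At the factor $1-e^{-1}$ itself, the second has regret $\cO(k^{4/3}A^{2/3}\sqrt{nR})$. The change of exponent is necessary: on partition matroids, every algorithm incurs regret $\widetilde\Omega(A^{2/3}\sqrt{nR})$ once $n\ge A^2R$.
\end{abstract}

\section{Introduction}

This paper concerns contextual bandits in which an action is a set of items. In each of $n$ rounds, Nature presents a context $x_t$, which includes a matroid $\cM_t=([A],\cI_t)$ of rank $k$, where $1\le k<A$. The learner picks $S_t\in\cI_t$ and sees one reward $r_t\in[0,1]$ with conditional mean $u^*(S_t,x_t)$. The unknown function $u^*$ lies in a known class $\cF$, and each $u^*(\cdot,x):2^{[A]}\to[0,1]$ is monotone and submodular. Nature may adapt to the history. For a factor $c\le 1$, performance is measured by
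\[
\Reg_c=\sum_{t=1}^n\Big(c\max_{S\in\cI_t}u^*(S,x_t)-u^*(S_t,x_t)\Big).
\]
The learner has an online regression oracle with cumulative squared error $R$ (Assumption~\ref{as:oracle}). Throughout, $\alpha=1-e^{-1}$.

Foster and Rakhlin \cite{FR21} introduced this model and gave algorithms with
\[
\Reg_{1/2}=\cO\big(k^{3/2}\sqrt{(A-k)nR}\big)
\qquad\text{and}\qquad
\Reg_{\alpha}=\cO\big(((A-k)k^2\log k)^{2/3}\,n^{2/3}R^{1/3}\big).
\]
We improve both bounds. Propositions~\ref{prop:free} and~\ref{prop:exact} give efficient algorithms with
\[
\E\,\Reg_{\alpha-\eps}=\cO\big(\eps^{-1}\sqrt{(A-k)nR}\big)
\qquad\text{and}\qquad
\E\,\Reg_{\alpha}=\cO\big((Ak^2)^{2/3}\sqrt{nR}\big).
\]
The first bound replaces $1/2$ by any constant below $\alpha$ and removes the factor $k^{3/2}$. For fixed $\eps$ it is optimal up to a constant (Proposition~\ref{prop:low1}). Choosing an independent set therefore costs no more regret than choosing one of $A$ arms. The second bound attains the rate $\sqrt n$ against the stronger benchmark, and its exponent $2/3$ on $A$ is optimal (Proposition~\ref{prop:low2}). More generally, for $\log_2A\le k\le A/2$, $n\ge AR$ and $\eps\in[0,1/2]$, the minimax value of $\E\,\Reg_{\alpha-\eps}$ is
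\begin{equation}\label{eq:minimax}
\sqrt{\Lambda AnR},\qquad \Lambda=\min\Big\{\frac1\eps,\ A^{1/3},\ \Big(\frac n{AR}\Big)^{1/3}\Big\},
\end{equation}
up to a factor $k^{4/3}\,\mathrm{polylog}(A)$. We do not determine the sharp dependence on $k$ as $\eps\to0$. Like the second algorithm of \cite{FR21}, and unlike the first, our algorithms sometimes play fewer than $k$ items. Remark~\ref{rem:bases} shows that they must.

Both algorithms simulate a random walk on the bases of $\cM_t$, guided by the oracle's predictions. To remove the rank, we let the walk make about $\eps k$ exchanges at a time. The prediction error on one random subset of the resulting base then controls the errors in the marginal values of all the inserted items.

To reach the factor $\alpha$ we need a surplus that pays for exploring small sets. We find it at bases that contain \emph{two} items of the optimum. There are about $A^2$ pairs, but we arrange to visit them only at bases whose average reward already counts toward the benchmark. Using a fraction $\zeta$ of the surplus then costs $\zeta^2A^2$ for pairs and $A/\zeta$ for small sets, up to powers of $k$. These balance at $A^{4/3}$, whose square root is the coefficient in the regret.

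\paragraph{Prior work}
To our knowledge, the bounds of \cite{FR21} are the best previously known in this model. Recent progress concerns a different model, with adversarial rewards, no contexts and a fixed comparator. There, Wan and Zhang \cite{WZ26} obtain $\alpha$-regret $\widetilde\cO((Ak^2)^{1/3}n^{2/3})$ for general matroids. Quinn and Aggarwal \cite{QA26} allow noise. They also let exploration pay for itself, which gives horizon-free bounds, polynomial in $A$ and $k$, at smaller factors and under cardinality constraints. Nikolaou and Terzi \cite{NT26} obtain a $\sqrt n$ rate under a cardinality constraint. The lower bounds of \cite{TJJ24} concern a greedy benchmark instead of a fixed fraction of the optimum.

We borrow several tools. The potential function is that of Filmus and Ward \cite{FW14}. One step of our walk is the balanced exchange of \cite{WZ26}, which builds on \cite{GKSS26}, and the case $m=1$ of Lemma~\ref{lem:batch} is a version of the linearizations in \cite{WZ26,QA26}. Estimating many marginals from one play was done for partition matroids in \cite{WZCSZ23} and for cardinality constraints in \cite{NT26,QA26}. The reduction to regression follows \cite{FR20,FKQR21}; see \cite{GR23} for approximate regret. We use the logarithmic-barrier form \cite{FGMZ20} of inverse gap weighting \cite{AL99}. The gain from knowing a few optimal items goes back to \cite{NW78}, and our hard coverage function is in the spirit of the local-search examples of \cite{FW12}. The new ingredients are the analysis of many exchanges at once in an arbitrary matroid, the two-item inequality of Lemma~\ref{lem:pair}, and the matching lower bound.

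Section~\ref{sec:structure} states the inequalities satisfied by random exchanges. Section~\ref{sec:algos} turns them into algorithms, and Section~\ref{sec:examples} gives the lower bounds.

\section{Structure of Random Exchanges}\label{sec:structure}

Fix a matroid of rank $k$ and delete its loops, so that at most $A$ items remain. Let $P$ be its base polytope. Let $f$ be a monotone submodular function with values in $[0,1]$, let $O$ be a base maximizing $f$, and put $v=f(O)$. We write $U+j=U\cup\{j\}$, $U-j=U\setminus\{j\}$ and $f(j\mid U)=f(U+j)-f(U)$. The random set $U_\tau$ keeps each item of $U$ independently with probability $\tau$. For a set function $h$, define the smoothed marginal
\[
w^h(U,j)=\int_0^1e^{\tau-1}\,\E\big[h(U_\tau+j)-h(U_\tau-j)\big]\,d\tau .
\]
If $j\in U$, this involves only subsets of $U$.

Brualdi's theorem \cite{Bru69} states that for any bases $B,Z$ there is a bijection $\iota:Z\to B$, equal to the identity on $B\cap Z$, such that $B-\iota(j)+j$ is a base for all $j\in Z$. Let $z\in P$ have positive coordinates. A \emph{$z$-exchange} at $B$ draws a base $Z$ with $\E\one_Z=z$, draws $j$ uniformly from $Z$, and moves to $B-i+j$, where $i=\iota(j)$. The inserted item $j$ has law $z/k$, and the removed item $i$ is uniform in $B$.

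A \emph{batch} of length $m$ from $(S,z)$ consists of $m$ successive $z$-exchanges, $B_l=B_{l-1}-i_l+j_l$, starting from the base $B_0=S$. Write $T=B_m$. Think of a base as filling $k$ slots, with $j_l$ taking the slot of $i_l$. The items $j_l$ are i.i.d., and each slot is chosen uniformly given all earlier steps. Let $D\subseteq T$ consist of the items in slots that were chosen at least once. Then
\begin{equation}\label{eq:theta}
\Pr(j\in D)=\theta z_j,\qquad\text{where}\quad\theta=\frac1k\sum_{l=1}^m(1-1/k)^{m-l}.
\end{equation}
Define
\[
W^h_j=\E\big[w^h(T,j)\mid j\in D\big],\qquad \partial h=\E h(T)-h(S).
\]
Both depend on $(S,z)$ and are linear in $h$. A \emph{potential} is a function $\Xi$ on bases that does not depend on $(S,z)$ and satisfies $|\Xi|\le2k^2$. Terms $\partial\Xi$ will telescope along the walk.

\begin{lemma}\label{lem:batch}
Suppose $\delta=(m-1)/k\le1/2$. There is a potential $\Xi$ such that, for all $(S,z)$,
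\[
(\alpha-5\delta)v\le f(S)+\ip{W^f,\one_O-z}+\partial\Xi .
\]
\end{lemma}

A longer batch loses a little in Lemma~\ref{lem:batch}, but it increases $\theta$ and so makes $W^f$ easier to estimate.

\begin{lemma}\label{lem:bessel}
Let $\tau$ be independent of the batch, with the arcsine density $1/(\pi\sqrt{\tau(1-\tau)})$. For every function $h$ on independent sets,
\[
\sum_jz_j(W^h_j)^2\le\frac{10}{\theta}\,\E\,h(T_\tau)^2 .
\]
\end{lemma}

We next extract a surplus over $\alpha$. Take $m=1$ and $k\ge2$. Let $g$ be any $[0,1]$-valued function on independent sets, to be thought of as an estimate of $f$, and put $\Delta=f-g$. For a base $T$ and an item $j$, let $T^j$ be the base of the form $T-i+j$, $i\in T$, for which $g(T-i)$ is largest. Ties are broken by a fixed rule. If $j\in T$, then $T^j=T$. Put
\[
\bar h(T)=\frac1k\sum_{i\in T}h(T-i),\qquad\omega(T)=\max_{i\in T}|\Delta(T-i)|,
\]
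and define the vectors
\begin{align*}
X^h_j&=\E[h(T)-h(T-j)\mid j_1=j], & Y^h_j&=\E[h(T^j)-h(T^j-j)],\\
H^h_j&=\E[\bar h(T)-h(T-j)/k\mid j_1=j], & \omega_j&=\E[\omega(T)\mid j_1=j].
\end{align*}
For $\zeta\in(0,1/4]$, set
\begin{equation}\label{eq:score}
\rho=\frac\zeta{k^2},\qquad\nu=\frac14+\zeta\Big(1-\frac1k\Big),\qquad
L^h=W^h+\frac1k\Big(\frac14Y^h-\nu X^h-\zeta H^h\Big).
\end{equation}
Finally, let $j'$ have law $z/k$ independently of $T$, and put
\[
F=\E f(T),\qquad F'=\E f(T^{j'}),\qquad F''=\frac1{k^2}\sum_{o,o'\in O}\E\big[f(T^{o'})\mid j_1=o\big].
\]
Thus $F''$ is the value after two random items of $O$ have been inserted.

\begin{lemma}\label{lem:pair}
There is a potential $\Xi$ such that, for all $(S,z)$,
\[
(\alpha+\rho)v\le\Big(\frac34-\zeta+\rho\Big)F+\frac14F'+\zeta F''
+\ip{L^f+\frac{2\zeta}k\omega,\ \one_O-z}+\E\,\omega(T)+\partial\Xi .
\]
\end{lemma}

The coefficients of $F,F',F''$ sum to $1+\rho$, so the factor certified here is $(\alpha+\rho)/(1+\rho)>\alpha$. Moreover, $F'$ has a constant coefficient even when $\zeta$ is small. This lets us test pairs at a constant rate.

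\section{Contextual Bandit Algorithms}\label{sec:algos}

\begin{assumption}\label{as:oracle}
Given the past data and $x_t$, the oracle provides query access to a function $\widehat u_t(\cdot,x_t):\cI_t\to[0,1]$. For a known $R\ge1$, every $u^*\in\cF$, and every adaptive choice of contexts and feasible sets,
\[
\E\sum_{t=1}^n\big(\widehat u_t(S_t,x_t)-u^*(S_t,x_t)\big)^2\le R .
\]
\end{assumption}

The predictions need not be monotone or submodular. Assumption~2 of \cite{FR21} requires a sure bound on either the square-loss regret or the sum above. After the predictions are clipped to $[0,1]$, either version implies ours.

On round $t$ we apply Section~\ref{sec:structure} to $\cM_t$, with $f=u^*(\cdot,x_t)$, $g=\widehat u_t(\cdot,x_t)$ and $\Delta=f-g$. We will draw $S_t$ from a distribution $p$ satisfying
\begin{equation}\label{eq:dec}
cv-\E_pf\le C\Big(\frac V\gamma+\gamma\,\E_p\Delta^2\Big)
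\end{equation}
for an absolute constant $C$. With $\gamma=\sqrt{Vn/R}$, summing over the rounds gives
\begin{equation}\label{eq:sum}
\E\,\Reg_c\le2C\sqrt{VnR}.
\end{equation}
Under the sure assumption of \cite{FR21}, the Azuma and Freedman inequalities, applied as in \cite[Lemma~2]{FR20}, give bounds of the same order with probability $1-e^{-s}$ when $R$ is replaced by $R+s$.

Both algorithms use the subroutine in Algorithm~\ref{alg:walk}, which runs within one round and plays no actions. Its input is a \emph{score}: a vector $L=L(S,z)$ with $\|L\|_\infty\le2$, together with an unbiased estimator $\widehat L$ satisfying $|\widehat L_j|\le2k/z_j$. The vector $W^g$ is a score, with the estimator
\[
\frac{\one\{j\in D\}}{\theta z_j}\,e^{\tau-1}\big(g(T_\tau+j)-g(T_\tau-j)\big),\qquad\tau\sim\mathrm{unif}[0,1].
\]
So is $L^g$: estimate $Y^g$ by sampling $T$, and estimate $X^g$ and $H^g$ with the importance weights $k\one\{j_1=j\}/z_j$. Below, $1/z$ denotes the vector of reciprocals.

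\begin{algorithm}[ht]
\caption{$\Walk(L,m,\beta)$}\label{alg:walk}
\begin{algorithmic}[0]
\State Set $\kappa=\min\{1/2,\beta/(4k)\}$, $G=2(k+\beta)A^{3/2}/\kappa$ and $N=\lceil2kG^2/\beta^2\rceil$
\State For each item choose a base containing it, and let $z^0$ be the average of their indicator vectors
\State Let $y^{(1)}=z^0$ and let $S^{(1)}$ be any base
\For{$s=1,\dots,N$}
\State Set $z^{(s)}=(1-\kappa)y^{(s)}+\kappa z^0$ and draw an estimate $\widehat L$ of $L(S^{(s)},z^{(s)})$
\State Let $y^{(s+1)}$ be the Euclidean projection onto $P$ of $y^{(s)}+G^{-1}\sqrt{2k/N}\,(\widehat L+2\beta/z^{(s)})$
\State Let $S^{(s+1)}$ be the last base of a fresh batch of length $m$ from $(S^{(s)},z^{(s)})$
\EndFor
\State \Return $(S,z)=(S^{(s)},z^{(s)})$ for a uniformly random $s\in[N]$
\end{algorithmic}
\end{algorithm}

Projection onto $P$ and decomposition into bases take polynomially many arithmetic operations and independence queries \cite{Fuj05,Cun84}. Each round of our algorithms therefore takes time polynomial in $A$, $n$ and, for the first algorithm, $1/\eps$.

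Let $Q=\sum_{o\in O}(1/z_o-1)$. Since $Q=\sum_j(\one_O-z)_j^2/z_j$, every vector $y$ and every $b>0$ satisfy
\begin{equation}\label{eq:amgm}
\ip{y,\one_O-z}\le bQ+\frac1{4b}\sum_jz_jy_j^2 .
\end{equation}

\begin{lemma}\label{lem:walk}
For every base $O$ and every potential $\Xi$, the output of $\Walk(L,m,\beta)$ satisfies
\[
\E\big[\ip{L,\one_O-z}+\beta Q+\partial\Xi\big]\le5\beta(A-k).
\]
\end{lemma}

\subsection{Removing the rank}

\begin{algorithm}[ht]
\caption{Batched exchanges}\label{alg:free}
\textbf{input:} $\eps\in(0,1/2]$ and $\gamma>0$. Set $m=1+\lfloor\eps k/10\rfloor$ and $\beta=5/(\theta\eps\gamma)$, with $\theta$ from \eqref{eq:theta}.
\begin{algorithmic}[0]
\For{$t=1,\dots,n$}
\State Observe $x_t$ and put $g=\widehat u_t(\cdot,x_t)$
\State Run $\Walk(W^g,m,\beta)$ on $\cM_t$ to obtain $(S,z)$
\State Draw $T$ by a fresh batch of length $m$ from $(S,z)$, and draw $\tau$ from the arcsine law
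\State Play $S_t=S$ with probability $1-\eps/2$, and $S_t=T_\tau$ otherwise
\State Pass $(x_t,S_t,r_t)$ to the oracle
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:free}
Let $\eps\in(0,1/2]$ and $V=(A-k)\min\{k,1/\eps\}/\eps$. Under Assumption~\ref{as:oracle}, for any adaptive sequence of contexts and matroids, Algorithm~\ref{alg:free} with $\gamma=\sqrt{Vn/R}$ has
\[
\E\,\Reg_{\alpha-\eps}=\cO\big(\sqrt{VnR}\big)=\cO\big(\eps^{-1}\sqrt{(A-k)nR}\big).
\]
\end{proposition}

\begin{proof}
Condition on the past and on $x_t$. By \eqref{eq:amgm} and Lemma~\ref{lem:bessel}, for each $(S,z)$,
\[
\ip{W^f,\one_O-z}\le\ip{W^g,\one_O-z}+\beta Q+\frac{10}{4\beta\theta}\,\E\,\Delta(T_\tau)^2 .
\]
Insert this into Lemma~\ref{lem:batch}, where $5\delta\le\eps/2$. Averaging over $(S,z)$ and applying Lemma~\ref{lem:walk} gives
\[
(\alpha-\eps/2)v\le\E f(S)+5\beta(A-k)+\frac{10}{4\beta\theta}\,\E\,\Delta(T_\tau)^2 .
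\]
The law $p$ of $S_t$ satisfies $\E_pf\ge\E f(S)-\eps v/2$ and $\E_p\Delta^2\ge(\eps/2)\,\E\,\Delta(T_\tau)^2$. Therefore
\[
(\alpha-\eps)v-\E_pf\le\frac{25(A-k)}{\theta\eps\gamma}+\gamma\,\E_p\Delta^2 .
\]
Finally, $\theta\ge(1-\delta)m/k\ge\frac12\max\{1/k,\eps/10\}$. This proves \eqref{eq:dec}, and \eqref{eq:sum} applies.
\end{proof}

\begin{remark}\label{rem:short}
Since $\Reg_\alpha\le\Reg_{\alpha-\eps}+\eps n$, tuning $\eps$ gives
\[
\E\,\Reg_\alpha=\cO\big(\min\{(kAR)^{1/3}n^{2/3},\ (AR)^{1/4}n^{3/4}\}\big).
\]
\end{remark}

\subsection{Square-root regret at the factor \texorpdfstring{$1-e^{-1}$}{1-1/e}}

For $k=1$, \textsf{SquareCB} \cite{FR20} already has regret $\cO(\sqrt{AnR})$ with $c=1$, so assume $k\ge2$. The learner cannot sample the bases that define $F''$, because $O$ is unknown. Algorithm~\ref{alg:exact} substitutes the best predicted base within two exchanges of $S$.

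\begin{algorithm}[ht]
\caption{Paired exchanges}\label{alg:exact}
\textbf{input:} $\gamma>0$. Set $\zeta=\frac14(k/A)^{1/3}$, $\rho=\zeta/k^2$ and $\beta_0=k/(\rho\gamma)$.
\begin{algorithmic}[0]
\For{$t=1,\dots,n$}
\State Observe $x_t$, delete the loops of $\cM_t$, and put $g=\widehat u_t(\cdot,x_t)$
\State Set $\widehat v=\max_jg(\{j\})$ and $\beta=\beta_0+\rho\widehat v/(25A)$
\State Run $\Walk(L^g,1,\beta)$, with $L^g$ from \eqref{eq:score}, to obtain $(S,z)$
\State Let $S^\star$ maximize $g$ over the bases with at most two items outside $S$
\State Draw $T$ by a fresh $z$-exchange at $S$
\State Draw $j'\sim z/k$, an arcsine $\tau$, a uniform $i'\in T$, and a uniform item $j''$
\State Choose $S_t$ from the following seven sets, with probability proportional to the weight:
\[
\begin{array}{c|ccccccc}
\text{set}&T&T^{j'}&S^\star&S&T_\tau&T-i'&\{j''\}\\ \hline
\text{weight}&3/4-\zeta+\rho&1/4&\zeta&\rho/16&\rho/16&\rho/16&\rho/16
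\end{array}
\]
\State Play $S_t$ and pass $(x_t,S_t,r_t)$ to the oracle
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:exact}
Let $k\ge2$ and $V=(Ak^2)^{4/3}$. Under Assumption~\ref{as:oracle}, for any adaptive sequence of contexts and matroids, Algorithm~\ref{alg:exact} with $\gamma=\sqrt{Vn/R}$ has
\[
\E\,\Reg_\alpha=\cO\big(k^{4/3}A^{2/3}\sqrt{nR}\big).
\]
\end{proposition}

The proof is in the appendix. Propositions~\ref{prop:free} and~\ref{prop:exact} and Remark~\ref{rem:short} together give the upper bound $\cO(k^{4/3}\sqrt{\Lambda AnR})$ claimed in \eqref{eq:minimax}.

\section{Hard Examples}\label{sec:examples}

We call a regret level \emph{unavoidable} if there are a class $\cF$, a fixed partition matroid of rank $k$ on $[A]$, and an oracle satisfying Assumption~\ref{as:oracle} such that every learner has at least that expected regret for some $u^*\in\cF$ and some adaptive strategy of Nature. The learner knows $\cF$ and may use unlimited computation.

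Both constructions proceed in phases. Given a length $n_0$, let $N=\lfloor n/n_0\rfloor$. Each of the contexts $1,\dots,N$ has its own hidden parameter. The class $\cF$ contains all combinations of these parameters, and we draw $u^*$ uniformly from $\cF$. Nature presents the contexts in order, each for one phase of at most $n_0$ rounds. It fills the remaining rounds with a context whose rewards are all zero. At the start of a phase, its parameter is uniform and independent of the past.

\subsection{One hidden item}

This is the usual hidden-arm construction, adapted to approximate regret.

\begin{proposition}\label{prop:low1}
Let $c\in(0,1]$, $K=A-k+1\ge6/c$ and $n\ge KR$. Then $\E\,\Reg_c\ge\frac c{10}\sqrt{KnR}$ is unavoidable.
\end{proposition}

\begin{proof}
Take one part of $K$ items with capacity one, and $k-1$ unconstrained items. Let $n_0=\lfloor K/2\rfloor\ge K/3$ and $\eta=\sqrt{R/N}\le1$. The hidden parameter is an item $o$ of the part, and the reward of $S$ is exactly $\eta\one\{o\in S\}$. The oracle predicts zero until a positive reward identifies $o$, and is exact in that context afterwards. Its total error is at most $N\eta^2=R$.

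Nature ends a phase early if $o$ is played. This has probability at most $n_0/K\le1/2$, and in that case the phase has regret at least $-\eta$. Otherwise it has regret $c\eta n_0$. Since $cn_0\ge2$ and $N\ge n/(2n_0)$, the expected total is at least
\[
N\eta\,\frac{cn_0-1}2\ge\frac c4\,n_0\sqrt{RN}\ge\frac c4\sqrt{\frac{KnR}6}\ge\frac c{10}\sqrt{KnR}.\qedhere
\]
\end{proof}

\subsection{A hidden base}

Take $q\ge2$ parts, each with $M$ items and capacity one. Part $i$ has one \emph{planted} item $o_i$, and its other items are \emph{decoys}. Let $e_q=\sum_{l<q}1/l!$. We define a weighted coverage function $f$. Its universe consists of the pairs $(i,I)$ with $i\in[q]$ and $I\subseteq[q]\setminus\{i\}$. The pair $(i,I)$ has weight
\[
\frac{(q-1-|I|)!}{e_q\,q!},
\]
and it is covered by $o_i$ and by every decoy of every part in $I$. For $U\subseteq[q]$, let $f_0(U)$ be the value of a set with one decoy from each part in $U$. This does not depend on which items are planted.

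\begin{lemma}\label{lem:cover}
The planted items together have value $1$, and $f_0\le\alpha-1/(8\,q!)$. Suppose an independent set meets exactly the parts in $U$ and contains at most one planted item. Then its value is $f_0(U)$, unless it is a planted singleton, whose value is $1/q=f_0(U)+1/(e_q\,q!)$.
\end{lemma}

A learner can thus gain information in only two ways. It can play singletons, which have low reward and carry a weak signal, or it can guess two planted items at once.

\begin{proposition}\label{prop:low2}
Let $A\ge100$, $\log_2A\le k\le A/2$, $n\ge AR$ and $\eps\in[0,1/2]$, and define $\Lambda$ by \eqref{eq:minimax}. Then
\[
\E\,\Reg_{\alpha-\eps}=\Omega\big(\sqrt{\Lambda AnR}\,/\log^{7/2}A\big)
\]
is unavoidable. In particular, $\E\,\Reg_\alpha=\widetilde\Omega(A^{2/3}\sqrt{nR})$ is unavoidable for $n\ge A^2R$.
\end{proposition}

\begin{remark}
The lower bounds are stated for Assumption~\ref{as:oracle}, and they scale the rewards down as $n$ grows. When $\Lambda=(n/(AR))^{1/3}$ and $R\ge\log_2^2A$, no scaling is needed. In the proof of Proposition~\ref{prop:low2} for $\Lambda\ge32$, take $\eta=1$ and only $\lfloor R/(q\log A)\rfloor$ phases. Then $\log|\cF|\le R$, and the regret is $\widetilde\Omega(AR\Lambda^2)=\widetilde\Omega(\sqrt{\Lambda AnR})$. The choice $n=A^2R$ and $k=\lceil\log_2A\rceil$ therefore also rules out $\alpha$-regret $\mathrm{poly}(k)\sqrt{An\log|\cF|}$.
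\end{remark}

\begin{remark}\label{rem:bases}
Suppose the learner plays only bases, and fix $c>1/2$ and $2\le k\le A/2$. Take $q=2$ and $M=\lfloor A/4\rfloor$. Pad with $k-2$ unconstrained items and with loops, all of zero value, and use exact rewards $\eta f$. Every base without both planted items has reward $\eta/2$. An oracle that treats unidentified items as decoys errs at most twice per context, by $\eta/4$ or $\eta/2$. The proof of Proposition~\ref{prop:low1} with $n_0=\lfloor M^2/2\rfloor$ then gives $\E\,\Reg_c=\Omega_c(A\sqrt{nR})$ for large $A$ and $n\ge A^2R$.
\end{remark}

\appendix
\section{Proofs}

Write $w=w^f$, and define
\[
\phi(U)=\int_0^1\frac{e^{\tau-1}}\tau\big(\E f(U_\tau)-f(\emptyset)\big)\,d\tau,\qquad
\psi(U)=\int_0^1e^{\tau-1}\,\E f(U_\tau)\,d\tau .
\]
Both functions are nonnegative, monotone and submodular. The quantity $w(U,j)$ lies in $[0,1]$, is nonincreasing in $U$, and does not depend on whether $j\in U$. Conditioning on whether $j$ is kept gives
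\begin{equation}\label{eq:marg}
\phi(U+j)-\phi(U-j)=w(U,j),\qquad\psi(U+j)-\psi(U)\le w(U,j).
\end{equation}
In particular, $\phi\le k$ on bases. Since $\frac d{d\tau}\E f(U_\tau)=\sum_{i\in U}\E[f(U_\tau+i)-f(U_\tau-i)]$, integration by parts gives
\begin{equation}\label{eq:parts}
\sum_{i\in U}w(U,i)=f(U)-f(\emptyset)/e-\psi(U)\le f(U)-\psi(U).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:batch}]
\emph{Upper bound on $\ip{W^f,z}$.} By \eqref{eq:theta}, \eqref{eq:marg} and submodularity of $\phi$,
\[
\theta\ip{W^f,z}=\E\sum_{j\in D}w(T,j)\le\E[\phi(T)-\phi(T\setminus D)]=\partial\phi+\E[\phi(S)-\phi(T\setminus D)].
\]
The set $T\setminus D$ consists of the items of $S$ in untouched slots. Given $|D|$, it is a uniform subset of $S$ of size $k-|D|\ge k-m$. The average of a submodular function over the subsets of $S$ of a given size is concave in that size. Let $U$ be a uniform subset of $S$ of size $k-m+1=(1-\delta)k$. Concavity for $\phi$ and the identity $\E|D|=\theta k$ give
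\[
\E[\phi(S)-\phi(T\setminus D)]\le\frac{\theta k}{(1-\delta)k}\,\E\sum_{i\in U}w(U,i).
\]
Concavity and nonnegativity for $\psi$ give $\E\psi(U)\ge(1-\delta)\psi(S)$. Now \eqref{eq:parts}, together with $f(U)\le f(S)\le v$ and $\delta\le1/2$, yields
\begin{equation}\label{eq:upper}
\ip{W^f,z}\le\partial\phi/\theta+f(S)-\psi(S)+2\delta v .
\end{equation}

\emph{Lower bound on $\ip{W^f,\one_O}$.} Order $O$, let $O_{<o}$ be the set of predecessors of $o$, and put
\[
\widetilde w(U,o)=\int_0^1e^{\tau-1}\,\E f(o\mid U_\tau\cup O_{<o})\,d\tau .
\]
Submodularity, monotonicity and telescoping give
\[
0\le\widetilde w(U,o)\le\min\{w(U,o),\,f(o\mid O_{<o})\},\qquad\sum_{o\in O}\widetilde w(U,o)\ge\alpha v-\psi(U).
\]
Let $\chi_l$ indicate that the slot of step $l$ is not chosen again, so that $\Pr(\chi_l=0\mid j_l=o)\le\delta$. Let $J_{-l}=\{j_{l'}:l'\ne l\}$. This set is independent of $j_l$ and has the law of $J=\{j_1,\dots,j_{m-1}\}$. On the event $j_l=o$ we have $T-o\subseteq S\cup J_{-l}$, and hence
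\[
\chi_l\,w(T,o)\ge\widetilde w(S\cup J_{-l},o)-(1-\chi_l)f(o\mid O_{<o}).
\]
The event $o\in D$ is the disjoint union over $l$ of the events $\{j_l=o,\ \chi_l=1\}$. Since $\theta\le m/k$ and $W^f_o\ge0$,
\[
W^f_o\ge\frac{k\theta}mW^f_o=\frac1m\sum_{l=1}^m\E[\chi_l\,w(T,o)\mid j_l=o]\ge\E\,\widetilde w(S\cup J,o)-\delta f(o\mid O_{<o}).
\]
Summing over $o\in O$ gives
\begin{equation}\label{eq:lower}
\ip{W^f,\one_O}\ge(\alpha-\delta)v-\E\psi(S\cup J).
\end{equation}
If $m=1$, then $J$ is empty. Otherwise, \eqref{eq:marg} and the inclusion $B_l-j_l\subseteq S\cup\{j_1,\dots,j_{l-1}\}$ give
\[
\psi(S\cup J)-\psi(S)\le\sum_{l=1}^mw(B_l,j_l)=\phi(T)-\phi(S)+\sum_{l=1}^mw(B_{l-1},i_l).
\]
The equality uses $B_l-j_l=B_{l-1}-i_l$. Each $i_l$ is uniform in $B_{l-1}$, so by \eqref{eq:parts} the last sum has expectation at most $mv/k\le2\delta v$. In both cases,
\[
\E\psi(S\cup J)\le\psi(S)+\one\{m>1\}\,\partial\phi+2\delta v .
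\]
Combining this with \eqref{eq:upper} and \eqref{eq:lower} proves the lemma with $\Xi=(1/\theta+\one\{m>1\})\phi$. This is a potential because $\theta\ge1/k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bessel}]
Fix $T$ and $\tau\in(0,1)$, and put $d_j(\tau)=\E[h(T_\tau+j)-h(T_\tau-j)]$. The variables $(\one\{j\in T_\tau\}-\tau)/\sqrt{\tau(1-\tau)}$, $j\in T$, are orthonormal. Their inner products with $h(T_\tau)$ are $\sqrt{\tau(1-\tau)}\,d_j(\tau)$. By Bessel's inequality,
\[
\sum_{j\in T}\tau(1-\tau)\,d_j(\tau)^2\le\E[h(T_\tau)^2\mid T,\tau].
\]
For arcsine $\tau$ we have $w^h(T,j)=\E_\tau[\pi e^{\tau-1}\sqrt{\tau(1-\tau)}\,d_j(\tau)]$. Jensen's inequality thus gives $\sum_{j\in T}w^h(T,j)^2\le\pi^2\,\E[h(T_\tau)^2\mid T]$. By Jensen's inequality again and \eqref{eq:theta},
\[
\sum_jz_j(W^h_j)^2\le\frac1\theta\,\E\sum_{j\in D}w^h(T,j)^2\le\frac{\pi^2}\theta\,\E\,h(T_\tau)^2.\qedhere
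\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
We omit the superscript $f$. Put $d=\one_O-z$, $\bar F=\E\bar f(T)$ and
\[
\Sigma=F-\bar F-(v-F)/k .
\]
We derive three inequalities and combine them so that $\Sigma$ cancels. We repeatedly use $\sum_{o\in O}f(o\mid U)\ge v-f(U)$ and $\E f(T-j_1)=\bar f(S)=\bar F-\partial\bar f$.

\emph{Step 1: one exchange.} For $U\subseteq S$, let
\[
\sigma(U)=f(U)-v+\sum_{o\in O}\E[f(o\mid U-i_1)\mid j_1=o].
\]
Then $\sigma(U)\ge0$ by submodularity. Since $T-j_1=S-i_1$,
\[
\ip{W,\one_O}=\alpha v-\psi(S)+\int_0^1e^{\tau-1}\,\E\sigma(S_\tau)\,d\tau\ge\alpha v-\psi(S)+\frac\nu k\sigma(S).
\]
Here we kept only the event $S_\tau=S$, and used $\int_0^1e^{\tau-1}\tau^kd\tau\ge1/(k+2)\ge\nu/k$. This holds because $e^{\tau-1}\ge\tau$, $k\ge2$ and $\nu\le1/2$. Also,
\[
\frac{\sigma(S)}k=\frac{f(S)-v}k+F-\bar f(S)+\frac{\ip{X,d}}k=\Sigma+\frac{\ip{X,d}}k+\partial\bar f-\frac{\partial f}k .
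\]
Together with \eqref{eq:upper} for $\delta=0$ and $\theta=1/k$, this gives
\begin{equation}\label{eq:A}
\alpha v+\nu\Sigma\le F+\ip{W-\frac\nu kX,\ d}+\partial\big(k\phi-(1-\nu/k)f-\nu\bar f\big).
\end{equation}

\emph{Step 2: a second, random item.} By the definition of $T^j$,
\begin{equation}\label{eq:greedy}
f(T^j-j)\ge f(T-i)-2\omega(T)\qquad\text{whenever $i\in T$ and $T-i+j$ is a base.}
\end{equation}
Apply this to the pair $(i,j)$ of a $z$-exchange at $T$. Since $j\sim z/k$ and $i$ is uniform in $T$, we get $\ip{Y,z}/k\le F'-\bar F+2\E\omega(T)$. On the other hand, $T^o-o\subseteq T$ implies $\ip{Y,\one_O}\ge v-F$. Hence
\begin{equation}\label{eq:B}
F-F'\le\Sigma+\frac1k\ip{Y,d}+2\E\omega(T).
\end{equation}

\emph{Step 3: two optimal items.} Let $T$ be a base containing some $o\in O$, and let $\iota:O\to T$ be a Brualdi bijection, so that $\iota(o)=o$. By \eqref{eq:greedy} and submodularity, every $o'\in O-o$ satisfies
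\[
f(T^{o'})\ge f(T-\iota(o'))+f(o'\mid T)-2\omega(T).
\]
The item $o$ contributes an extra term, which is the source of the surplus:
\[
f(T^o)=f(T)=f(T-\iota(o))+f(o\mid T)+\big[f(T)-f(T-o)\big].
\]
Adding these $k$ relations gives
\[
\frac1k\sum_{o'\in O}f(T^{o'})\ge\bar f(T)+\frac{v-f(T-o)}k-2\omega(T).
\]
Take the expectation given $j_1=o$, and average over $o\in O$. This yields
\[
F''\ge\frac vk+\frac1k\ip{H-2\omega,\one_O}
=\frac vk+\Big(1-\frac1k\Big)\bar F+\frac{\partial\bar f}k-2\E\omega(T)+\frac1k\ip{H-2\omega,d}.
\]
Substituting $\bar F=F-(v-F)/k-\Sigma$, we obtain
\begin{equation}\label{eq:C}
F-F''+\frac{v-F}{k^2}\le\Big(1-\frac1k\Big)\Sigma-\frac1k\ip{H-2\omega,d}+2\E\omega(T)-\frac{\partial\bar f}k .
\end{equation}

Add \eqref{eq:A}, $1/4$ times \eqref{eq:B}, and $\zeta$ times \eqref{eq:C}. The terms in $\Sigma$ cancel by the choice of $\nu$. The coefficient of $\E\omega(T)$ is $1/2+2\zeta\le1$. The result is the claimed inequality with $\Xi=k\phi-(1-\nu/k)f-(\nu+\zeta/k)\bar f$, which takes values in $[-2,k^2]$.
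\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
All coordinates of $z^{(s)}$ are at least $\kappa/A$, so $\|\widehat L+2\beta/z^{(s)}\|_2\le G$. The diameter of $P$ is at most $\sqrt{2k}$. With the stated step size, online gradient ascent therefore has regret at most $G\sqrt{2kN}\le\beta N$ against every point of $P$ \cite{Zin03}. Let $y$ be the iterate at the returned index, and let $\Gamma=L+2\beta/z$. The estimates are conditionally unbiased, so $\E\ip{\Gamma,\one_O-y}\le\beta$.

Next, $\ip{L,\one_O-z^0}\le4k$, and $\ip{1/z,\one_O-z^0}\le Q$ because $z_j\le1$. Hence $\kappa\ip{\Gamma,\one_O-z^0}\le\beta+\beta Q$. Since $z=(1-\kappa)y+\kappa z^0$, it follows that
\[
\E\ip{\Gamma,\one_O-z}\le2\beta+\beta\,\E Q .
\]
On the other hand, $\ip{\Gamma,\one_O-z}\ge\ip{L,\one_O-z}+2\beta Q-2\beta(A-k)$. Finally, telescoping gives
\[
\E\,\partial\Xi=\frac1N\,\E\big[\Xi(S^{(N+1)})-\Xi(S^{(1)})\big]\le\frac{4k^2}N\le\beta .
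\]
The quantity in the lemma is thus at most $2\beta(A-k)+3\beta\le5\beta(A-k)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Condition on the past and on $x_t$. Let $\cE$ be the sum of $\E\Delta(\cdot)^2$ over the seven random sets in Algorithm~\ref{alg:exact}, where the expectation includes the draw of $(S,z)$. The weights sum to $1+5\rho/4\le2$, so
\begin{equation}\label{eq:cover}
\cE\le\frac{32}\rho\,\E_p\Delta^2,\qquad\E\,\Delta(T^{j'})^2\le8\,\E_p\Delta^2 .
\end{equation}
Put $\Delta_1=\max_j|\Delta(\{j\})|$. The sets $\{j''\}$ and $T-i'$ ensure that
\begin{equation}\label{eq:small}
\Delta_1^2\le A\cE,\qquad\E\,\omega(T)^2\le k\cE .
\end{equation}

\emph{Replacing $F''$.} Fix $(S,z)$ and let $\xi=1/(200kA)$. Call $o\in O$ \emph{light} if $z_o<\xi$, and \emph{heavy} otherwise. Given $j_1=o$, the base $T^{o'}$ is contained in $S+o+o'$. We can therefore bound its value in two ways:
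\begin{align}
f(T^{o'})&\le g(S^\star)+|\Delta(T^{o'})|,\label{eq:heavy}\\
f(T^{o'})&\le f(S)+2\max_jf(\{j\})\le g(S^\star)+|\Delta(S)|+2\widehat v+2\Delta_1.\label{eq:light}
\end{align}
Use \eqref{eq:heavy} when $o$ and $o'$ are both heavy. The pair $(j_1,j')$ equals $(o,o')$ with probability $z_oz_{o'}/k^2\ge\xi^2/k^2$. By Cauchy--Schwarz,
\[
\frac1{k^2}\sum_{o,o'\text{ heavy}}\E\big[|\Delta(T^{o'})|\bigm|j_1=o\big]\le\frac1\xi\sqrt{\E\,\Delta(T^{j'})^2}.
\]
Use \eqref{eq:light} for the remaining pairs. A light item contributes at least $1/(2\xi)$ to $Q$, so these pairs form a fraction at most $4\xi Q/k$ of all pairs. Since $8\zeta\xi/k=\rho/(25A)$, we conclude that
\begin{equation}\label{eq:Fpp}
\zeta F''\le\zeta f(S^\star)+(\beta-\beta_0)Q+\frac\zeta\xi\sqrt{\E\,\Delta(T^{j'})^2}+|\Delta(S^\star)|+|\Delta(S)|+2\Delta_1 .
\end{equation}

\emph{Replacing $L^f$.} Write $L^f+(2\zeta/k)\omega=L^g+y$, where $y=L^\Delta+(2\zeta/k)\omega$. Lemma~\ref{lem:bessel} with $\theta=1/k$ gives $\E\sum_jz_j(W^\Delta_j)^2\le10k\cE$. For fixed $(S,z)$, Jensen's inequality gives
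\begin{align*}
\sum_jz_j(X^\Delta_j)^2&\le k\,\E\big(|\Delta(T)|+\omega(T)\big)^2, &
\sum_jz_j(Y^\Delta_j)^2&\le k\,\E\big(|\Delta(T^{j'})|+\omega(T)\big)^2,\\
\sum_jz_j(H^\Delta_j)^2&\le4k\,\E\,\omega(T)^2, &
\sum_jz_j\omega_j^2&\le k\,\E\,\omega(T)^2 .
\end{align*}
By \eqref{eq:small}, each of these four sums has mean $\cO(k^2\cE)$. The four vectors enter $y$ with coefficients of size at most $1/k$. Hence $\E\sum_jz_jy_j^2=\cO(k\cE)$, and \eqref{eq:amgm} gives
\begin{equation}\label{eq:y}
\E\ip{y,\one_O-z}\le\beta_0\,\E Q+\cO(k\cE/\beta_0).
\end{equation}

\emph{Conclusion.} Average Lemma~\ref{lem:pair} over $(S,z)$, and insert \eqref{eq:Fpp} and \eqref{eq:y}. The multiples of $Q$ add up to $\beta Q$. By Lemma~\ref{lem:walk} and the bound $\widehat v\le v+\Delta_1$,
\[
\E\big[\ip{L^g,\one_O-z}+\beta Q+\partial\Xi\big]\le5\beta_0A+\frac\rho5(v+\Delta_1).
\]
Since $f\ge0$, the terms in $F$, $F'$ and $f(S^\star)$ contribute at most $(1+5\rho/4)\,\E_pf$. We bound the remaining errors by \eqref{eq:cover}, \eqref{eq:small} and Jensen's inequality, and find
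\[
\Big(\alpha+\frac45\rho\Big)v\le\Big(1+\frac54\rho\Big)\E_pf
+\cO\Big(\beta_0A+\frac{k\cE}{\beta_0}+\sqrt{A\cE}+\zeta kA\sqrt{\E_p\Delta^2}\Big).
\]
As $\alpha\le16/25$, the left side is at least $(1+5\rho/4)\alpha v$. Moreover,
\[
\sqrt{A\cE}\le\beta_0A+\frac{\cE}{\beta_0},\qquad
\frac{k\cE}{\beta_0}\le32\gamma\,\E_p\Delta^2,\qquad
\zeta kA\sqrt{\E_p\Delta^2}\le\frac{(\zeta kA)^2}\gamma+\gamma\,\E_p\Delta^2 .
\]
Therefore
\[
\alpha v-\E_pf\le\cO\Big(\frac{k^3A/\zeta+\zeta^2k^2A^2}\gamma+\gamma\,\E_p\Delta^2\Big).
\]
For $\zeta=\frac14(k/A)^{1/3}$, the numerator is $\cO(k^{8/3}A^{4/3})$. This is \eqref{eq:dec}, and \eqref{eq:sum} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
The pairs with a given first coordinate have total weight
\[
\sum_{l<q}\binom{q-1}l\frac{(q-1-l)!}{e_q\,q!}=\frac1q .
\]
Thus each planted item has value $1/q$, and together they have value $1$. No decoy covers a pair $(i,\emptyset)$, and these pairs have total weight $1/e_q$. Since $1/e_q-1/e\ge1/(e^2q!)$ and $e^2<8$, the bound on $f_0$ follows.

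Now start from one decoy in each part of a set $U'$, and let $i\notin U'$. Measure weights in units of $1/(e_q\,q!)$, and let $I$ range over the subsets of $[q]\setminus(U'+i)$. Adding $o_i$ newly covers the pairs $(i,I)$, so it gains $(q-1-|I|)!$ for each $I$. Adding a decoy of part $i$ newly covers the pairs $(i',I+i)$ with $i'\notin I+i$. If $|I|<q-1$, there are $q-1-|I|$ such pairs, each of weight $(q-2-|I|)!$, so the gain is again $(q-1-|I|)!$. If $|I|=q-1$, the gain is $0$ instead of $1$. This last case occurs only when $U'=\emptyset$, and then exactly once.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low2}]
If $\Lambda<32$, apply Proposition~\ref{prop:low1} with $c=\alpha-\eps\ge1/8$. Otherwise, let $q\ge2$ be the largest integer with $16\,q!\le\Lambda$. Then $q\le\log_2A\le k$ and $\eps\le1/(16\,q!)$. Use the construction of Lemma~\ref{lem:cover} with $M=\lfloor A/(2q)\rfloor\ge A/(4q)$. Add $k-q$ unconstrained items, and make all remaining items loops. None of the added items affects the reward. Set
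\[
B=\Big\lfloor\frac{A\,(q!)^2}{16q^4}\Big\rfloor,\qquad n_0=B\,q!,\qquad N=\Big\lfloor\frac n{n_0}\Big\rfloor,\qquad\eta^2=\frac R{qN\log A}.
\]
Since $A\ge32^3$ and $(q!)^2\ge q^4/4$, we have $B\ge512$. Also $n_0\le A\Lambda^3/(2^{16}q^4)$, which implies
\[
n_0\le\frac{M^2}{2q^2},\qquad N\ge\frac n{2n_0}\ge R,\qquad\eta\le1 .
\]
The hidden parameter of a context is its tuple of planted items. The reward of $S$ is $\eta$ times a Bernoulli variable with mean $f(S)$. For outcomes and experts in $[0,\eta]$, Vovk's aggregating forecaster has square-loss regret at most $\frac12\eta^2\log|\cF|$ \cite[Chapter~3]{CL06}. As $|\cF|=M^{qN}$, it satisfies Assumption~\ref{as:oracle}.

Call a play \emph{thin} if it meets exactly one of the $q$ parts, and a \emph{hit} if it contains at least two planted items. Nature ends a phase after the first hit, the $B$th thin play, or the $n_0$th round, whichever comes first. By Lemma~\ref{lem:cover}, every play other than a hit has regret at least $\eta/(16\,q!)$. Every thin play has regret at least $\eta(\alpha-\eps-1/2)\ge\eta/16$. So a phase without a hit has regret at least $\eta B/16$, and a phase with a hit has regret at least $-\eta$.

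We claim that a hit has probability at most $1/2$. Condition on the earlier phases, and consider two auxiliary experiments that stop only after $B$ thin plays or $n_0$ rounds. Under $\Pr_0$, all rewards are generated from $f_0$. Under $\Pr_{\mathbf o}$, for a planted tuple $\mathbf o$, thin plays receive their true rewards and all other rewards are generated from $f_0$. By Lemma~\ref{lem:cover}, the real phase agrees with $\Pr_{\mathbf o}$ up to the selection of the first hit. Hence the two have the same hit probability.

Under $\Pr_0$ the plays do not depend on $\mathbf o$, so
\[
\E_{\mathbf o}\,\Pr_0(\text{hit})\le n_0\binom q2\frac1{M^2}\le\frac14 .
\]
The two experiments differ only on thin plays of a planted item. Averaged over $\mathbf o$, the expected number of such plays under $\Pr_0$ is at most $B/M$. The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, so each such play contributes at most $2q/(e_q\,q!)^2\le q/(2(q!)^2)$. By the chain rule,
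\[
\E_{\mathbf o}\,\mathrm{KL}(\Pr_0\,\|\,\Pr_{\mathbf o})\le\frac BM\cdot\frac q{2(q!)^2}\le\frac18 .
\]
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. This proves the claim.

Each phase therefore has expected regret at least $\eta(B/32-1/2)\ge\eta B/64$. The expected total is at least
\[
\frac{\eta NB}{64}\ge\frac1{64}\sqrt{\frac{nR}{2q\log A}\cdot\frac B{q!}} .
\]
Finally, $B/q!\ge A\,q!/(32q^4)$, and $q!>\Lambda/(16(q+1))$ by the maximality of $q$. The total is thus $\Omega\big(\sqrt{\Lambda AnR/(q^6\log A)}\big)$, and $q\le\log_2A$ gives the stated bound.
\end{proof}

\end{document}
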